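# Learning DNF from Extended Statistical Queries by Sampling One Bit at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bshouty and Feldman proved that DNF expressions can be learned with respect to the uniform distribution in SQ–$\mathcal D_\rho$, a model in which the learner asks statistical queries about biased product distributions. Their proof combines boosting with the Bounded Sieve, a recursive search for large Fourier coefficients of low degree. Feldman later replaced boosting by a short projection argument, which leaves the search as the main difficulty.

We replace the search by a single random pass over the variables. The pass estimates $2n$ expectations and outputs each parity with probability at least the square of its damped Fourier coefficient, minus an error that does not grow with $n$. It adapts the gate-by-gate sampling rule of Bravyi, Gosset and Liu, and its analysis is one induction based on $(A+B)^2+(A-B)^2=2A^2+2B^2$. This gives a self-contained proof of the DNF theorem for every constant $0<\rho<1/2$. The proof uses no search tree, no Parseval identity and no concentration inequality.

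## 1. Introduction and Overview

Jackson [Ja97] showed that DNF expressions are learnable in polynomial time with respect to the uniform distribution if the learner can evaluate the target at points of its choice. Bshouty and Feldman [BF02] showed that much less control is enough. In their SQ–$\mathcal D_\rho$ model the learner chooses a product distribution whose bit probabilities lie in $\{\rho,1/2,1-\rho\}$, and receives only an approximate expectation. Their main result [BF02, Theorem 21] is that DNF is strongly learnable in this model. We give a simpler proof of that result.

The proof has two parts. One finds a parity of low degree that is correlated with a given bounded function. The other uses such parities to improve a hypothesis until it is accurate. Feldman [Fe12] found a very short argument for the second part, which we use and prove in full. Our contribution is to the first part.

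Write the input bits as $\pm1$ and let $\lambda=1-2\rho$. For a vector of signs $z$, the product
$$\prod_{i=1}^n(1+\lambda z_ix_i)$$
is the density, relative to the uniform distribution, of a distribution that the learner may use. Its expansion has one term for each parity. We choose $z$ at random and expand the product one factor at a time. At each factor we keep just one of the two summands, with probability proportional to the squared correlation that results. After $n$ steps a single parity is left.

The probability of reaching a given step and the probability of taking it have lower bounds that cancel when multiplied. Every large coefficient of low degree is therefore found with noticeable probability. If the estimated squares are rounded *down*, the cancellation remains exact even when the oracle errs adversarially.

Repeating the pass gives the Bounded Sieve, for both Boolean and real-valued functions [BF02, Theorems 12 and 13]. The tolerance is the same as in the original, and the dependence of the number of queries on the threshold and the degree falls to its cube root. For $\rho=1/4$ we learn $s$-term DNF with $\tilde O(ns^6\epsilon^{-6}\log(1/\delta))$ queries. The corresponding bound in [BF02] is $\tilde O(ns^{14}\epsilon^{-24}\log(1/\delta))$, with $\epsilon^{-8}$ in place of $\epsilon^{-24}$ for more elaborate boosters.

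### 1.1 Relation to Other Works

The simplest earlier proof we know combines Feldman's projection argument [Fe12] with an algorithm for finding large coefficients. His argument rests on an inequality of Kalai, Samorodnitsky and Teng [KST09], which he extended to the low-degree setting. Lemma 5 below and the update rule in Theorem 6 are due to these authors.

There are three established ways to find the coefficients.

- **Recursive search.** Kushilevitz and Mansour [KM93], following Goldreich and Levin [GL89], search a tree of prefixes. The Bounded Sieve [BF02] and its random walk version [BMOS05] are searches of this kind. One derives a formula for the Fourier weight below a node, estimates that weight by sampling and a concentration bound, and limits the number of surviving nodes by Parseval's identity.
- **Decoding on a subspace.** The method of Rackoff and Levin, applied to DNF in [BJT04, Fe07], guesses the values of the parity on a random subspace and recovers each bit by a vote. It needs pairwise independence, Chebyshev's inequality and a union bound over the bits. In the present model one must also compute the effect of noise on the spectrum.
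- **Growing sets under a random bias.** Kalai and Teng [KT08] use a randomly biased distribution, as we do. They maintain a growing list of sets, and their analysis uses the biased Fourier basis, Parseval's identity and an anti-concentration bound for polynomials.

Lemma 2 does this work with one prefix at a time and one induction. The only probabilistic estimates needed afterwards are the union bound and $1-p\le e^{-p}$.

The idea of resampling one coordinate at a time in proportion to squared amplitudes is due to Bravyi, Gosset and Liu [BGL22], who introduced it to simulate quantum circuits. For $\lambda=1$, a $\pm1$-valued function and exact answers, our pass is their algorithm applied to $n$ Hadamard gates. Their error analysis assumes a Euclidean approximation of each whole intermediate state, and adds up the errors over the gates. A statistical query oracle gives no such approximation, and for $\lambda<1$ our steps are not unitary. We add the observation that each damped amplitude is a single expectation in SQ–$\mathcal D_\rho$, and the one-sided invariant of Lemma 2, in which errors do not accumulate. We know of no earlier use of this sampling rule to prove a Goldreich–Levin type theorem.

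### 1.2 Organization

Section 2 defines the model. Section 3 contains the sampler, the Bounded Sieve and the DNF theorem, in that order. No proof relies on an outside result.

## 2. Definitions and Notation

### 2.1 General Notation

Let $X=\{-1,1\}^n$. Target functions take values in $\{0,1\}$. Both conventions are relabellings of those in [BF02]. Expectations over $X$ are uniform unless a distribution is shown, $\log$ has base 2, and $\tilde O$ hides logarithmic factors. An $s$-term DNF is an OR of at most $s$ terms, each an AND of literals on distinct variables.

For $0\le k\le n$ and $\alpha\in\{0,1\}^k$, let $w(\alpha)$ be the number of ones in $\alpha$, and let $\chi_\alpha(x)=\prod_{i\le k}x_i^{\alpha_i}$. For $g:X\to\mathbb R$ and $a\in\{0,1\}^n$, the number $\hat g(a)=\mathbf E[g\chi_a]$ is a *Fourier coefficient* of *degree* $w(a)$. We need nothing about Fourier coefficients beyond this definition.

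### 2.2 The Learning Model

Fix a known constant $0<\rho<1/2$, and put
$$\lambda=1-2\rho,\qquad c=2\log(1/\lambda).$$
The class $\mathcal D_\rho$ consists of the product distributions on $X$ in which each coordinate has mean $-\lambda$, $0$ or $\lambda$. A query specifies a distribution $D\in\mathcal D_\rho$, a function $\psi:X\times\{0,1\}\to\{-1,1\}$ and a tolerance $r$. The answer is a number within $r$ of $\mathbf E_D[\psi(x,f(x))]$, where $f$ is the target. The oracle may choose this number adversarially, using the whole history of the computation.

DNF is *strongly learnable in SQ–$\mathcal D_\rho$* if some algorithm, given $n$, $s$ and $0<\epsilon,\delta\le1/2$, does the following for every $s$-term DNF $f$. With probability at least $1-\delta$ it outputs an efficiently computable $H$ with $\mathbf{Pr}[H\ne f]\le\epsilon$ under the uniform distribution. Its running time must be polynomial in $n,s,1/\epsilon$ and $\log(1/\delta)$. Its inverse tolerances, and the time needed to evaluate its query functions, must be polynomial in $n,s,1/\epsilon$.

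We describe the algorithms with exact arithmetic and biased coins. For a finite implementation, halve the tolerances to leave room for rounding. If at most $N$ coins are tossed, rounding each bias to $\lceil\log(N/\delta)\rceil$ bits adds at most $\delta$ to the failure probability.

### 2.3 Estimating Expected Values

Call $g:X\to[-1,1]$ *accessible* if the learner can efficiently compute $g(x)$ from $x$ and $f(x)$. Such functions reduce to Boolean queries in a standard way (compare [BF02, Lemma 5]).

**Lemma 1** *Let $g$ be accessible, $D\in\mathcal D_\rho$ and $0<r\le1$. Then $J=\lceil\log(2/r)\rceil$ queries of tolerance $r/2$ give an estimate in $[-1,1]$ that is within $r$ of $\mathbf E_D[g]$.*

**Proof:** The binary expansion of $(g+1)/2$ gives $g=\sum_{j\ge1}2^{-j}\psi_j$ with each $\psi_j$ valued in $\{-1,1\}$. Query $\psi_1,\dots,\psi_J$ and add the answers with weights $2^{-j}$. The answers contribute an error of at most $r/2$, and so does the omitted tail. Truncating the result to $[-1,1]$ does not increase the error. $\square$

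## 3. Learning by Extended Statistical Queries

### 3.1 Sampling a Parity

Fix an accessible function $g$. For $z\in\{-1,1\}^n$ and a prefix $\alpha\in\{0,1\}^k$, define
$$A_\alpha=\lambda^{w(\alpha)}\,\mathbf E_x\Big[g(x)\chi_\alpha(x)\prod_{i>k}(1+\lambda z_ix_i)\Big].$$
This number depends on $z$ only through $z_{k+1},\dots,z_n$. When $k=n$ it equals $\lambda^{w(\alpha)}\hat g(\alpha)$. When $k<n$, expanding the factor with $i=k+1$ gives
$$A_\alpha=A_{\alpha0}+z_{k+1}A_{\alpha1}.\tag{1}$$

The product in the definition is $2^nD(x)$, where $D\in\mathcal D_\rho$ has means $(0,\dots,0,\lambda z_{k+1},\dots,\lambda z_n)$. Hence $A_\alpha=\mathbf E_D[\lambda^{w(\alpha)}g\chi_\alpha]$. In particular $|A_\alpha|\le1$, and Lemma 1 lets us estimate $A_\alpha$. The sampler is given in Figure 1.

> **Input:** An accessible $g$; $0<\tau\le1$.
> **Output:** A random vector in $\{0,1\}^n$.
>
> 1. Draw $z\in\{-1,1\}^n$ uniformly, and let $\alpha$ be the empty string.
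> 2. **Repeat** $n$ times:
>    - For $b=0,1$, obtain $y_b\in[-1,1]$ within $\tau/4$ of $A_{\alpha b}$, and set $v_b=\max\{0,\ y_b^2-\tau/2\}$.
>    - Append to $\alpha$ a random bit, equal to $b$ with probability $v_b/(v_0+v_1)$. If $v_0=v_1=0$, append $0$.
> 3. **Return** $\alpha$.

Figure 1: Procedure `Sample`

Since $|y_b^2-A_{\alpha b}^2|\le2|y_b-A_{\alpha b}|\le\tau/2$, the weights always satisfy
$$A_{\alpha b}^2-\tau\ \le\ v_b\ \le\ A_{\alpha b}^2.\tag{2}$$

**Lemma 2** *For every valid oracle and every $a\in\{0,1\}^n$, the procedure* `Sample`$(g,\tau)$ *returns $a$ with probability at least $\lambda^{2w(a)}\hat g(a)^2-\tau$.*

**Proof:** We show by induction on $k$ that every $\alpha\in\{0,1\}^k$ satisfies
$$\mathbf{Pr}\big[\text{the output begins with }\alpha\ \big|\ z_{k+1},\dots,z_n\big]\ \ge\ A_\alpha^2-\tau.\tag{3}$$
The case $k=n$ is the lemma. For $k=0$ the left side is $1$ and $|A_\alpha|\le1$.

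Assume (3) for a prefix $\alpha$ of length $k<n$. Fix a bit $b$ and condition on $z_{k+2},\dots,z_n$. This fixes the numbers $A=A_{\alpha b}$ and $B=A_{\alpha(1-b)}$. We may assume $A^2>\tau$, since otherwise (3) is trivial for $\alpha b$.

Average (3) over the two values of $z_{k+1}$. By (1), the procedure reaches $\alpha$ with probability at least
$$\frac{(A+B)^2+(A-B)^2}{2}-\tau=A^2+B^2-\tau.$$
Once it has reached $\alpha$, whatever the history and the oracle's answers, (2) shows that it appends $b$ with probability
$$\frac{v_b}{v_b+v_{1-b}}\ \ge\ \frac{v_b}{v_b+B^2}\ \ge\ \frac{A^2-\tau}{A^2+B^2-\tau}.$$
The product of these two bounds is $A^2-\tau$, which proves (3) for $\alpha b$. $\square$

### 3.2 The Bounded Sieve

To collect all the large coefficients of low degree, we repeat the pass.

**Theorem 3** *Let $g$ be accessible, $0<\theta\le1$ and $\ell\ge0$, and put $\mu=\lambda^{2\ell}\theta^2$. There is a randomized SQ–$\mathcal D_\rho$ algorithm* `Sieve`$(g,\theta,\ell,\delta)$ *that returns a list of vectors with these properties:*

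- *every listed $a$ has $|\hat g(a)|\ge\theta/2$ and comes with the sign of $\hat g(a)$;*
- *with probability at least $1-\delta$, every $a$ with $w(a)\le\ell$ and $|\hat g(a)|\ge\theta$ is listed.*

*It makes $\tilde O(n\mu^{-1}\log(1/\delta))$ queries of tolerance at least $\mu/16$, and runs in time polynomial in $n$, $1/\mu$ and $\log(1/\delta)$.*

**Proof:** Run `Sample`$(g,\mu/2)$ a total of $m=\lceil\frac2\mu\ln\frac2{\mu\delta}\rceil$ times. For each output $a$, estimate $\hat g(a)$ within $\theta/4$. List $a$, with the sign of the estimate, if the estimate has absolute value at least $3\theta/4$. This ensures the first property, and keeps every output with $|\hat g(a)|\ge\theta$.

By Lemma 2, each vector required by the second property is returned in each run with probability at least $\mu/2$, regardless of the earlier runs. A run has only one output, so there are at most $2/\mu$ such vectors. The probability that any of them is missed is at most $(2/\mu)e^{-m\mu/2}\le\delta$.

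The algorithm uses $(2n+1)m$ estimates, each allowed an error of at least $\mu/8$. Lemma 1 gives the stated bounds. $\square$

**Remark 4** *Taking $g=2f-1$ gives Theorem 12 of [BF02], which has the same tolerance $\mu/16$ and has $\mu^{-3}$ in place of $\mu^{-1}$. Their Theorem 13, for functions with range $[-\beta,\beta]$, follows by dividing the function and the threshold by $\beta$.*

### 3.3 Learning DNF

The rest of the proof follows [KST09, Fe12]. We first show that a bounded hypothesis is accurate when its difference from the target has no large coefficient of low degree.

**Lemma 5** *Let $f$ be an $s$-term DNF, $h:X\to[0,1]$, $g=f-h$ and $0<\theta\le1$. If $|\hat g(a)|\le\theta$ whenever $w(a)\le\log(1/\theta)$, then $\mathbf E|g|\le(2s+1)\theta$.*

**Proof:** View the terms $T$ of $f$ as $\{0,1\}$-valued functions. Where $f=1$, we have $g\ge0$ and some term equals $1$. Where $f=0$, we have $g\le0$ and all terms vanish. So at every point
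$$|g|\ \le\ 2\sum_T gT-g.\tag{4}$$

A term $T$ with $d$ literals is a product of $d$ factors $(1\pm x_i)/2$. It is therefore an average of signed parities of degree at most $d$. If $d\le\log(1/\theta)$, this gives $\mathbf E[gT]\le\theta$. Otherwise $\mathbf E[gT]\le\mathbf E[T]=2^{-d}\le\theta$. Also $|\mathbf E[g]|=|\hat g(0^n)|\le\theta$. Taking expectations in (4) proves the lemma. $\square$

**Theorem 6** *For every constant $0<\rho<1/2$, the class of DNF expressions is strongly learnable in SQ–$\mathcal D_\rho$. The learner makes $\tilde O\big(n(s/\epsilon)^{c+4}\log(1/\delta)\big)$ queries of tolerance $\Omega\big((\epsilon/s)^{c+2}\big)$.*

> **Input:** SQ–$\mathcal D_\rho$ access to an $s$-term DNF $f$; $\epsilon$; $\delta$.
> **Output:** A Boolean hypothesis $H$.
>
> 1. Set $\theta=\epsilon/(4s+2)$, $K=4/\theta^2+1$ and $h\equiv0$.
> 2. Call `Sieve`$(f-h,\ \theta,\ \log(1/\theta),\ \delta/K)$.
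> 3. **If** the list is empty, **return** the indicator $H$ of the event $h(x)\ge1/2$.
> 4. Take a listed vector $a$ and its sign $\sigma$. Replace $h$ by $h+\frac{\sigma\theta}{2}\chi_a$, truncated pointwise to $[0,1]$. Go to step 2.

Figure 2: Learning DNF in SQ–$\mathcal D_\rho$

**Proof:** Use the algorithm in Figure 2. The function $g=f-h$ is accessible throughout, since $h$ has range $[0,1]$ and is evaluated by replaying the updates.

Truncation to $[0,1]$ never moves a value away from $f(x)$. So after step 4 the mean squared error is at most
$$\mathbf E\Big[\big(g-\tfrac{\sigma\theta}{2}\chi_a\big)^2\Big]=\mathbf E[g^2]-\theta|\hat g(a)|+\frac{\theta^2}{4}\ \le\ \mathbf E[g^2]-\frac{\theta^2}{4}.$$
This error starts at no more than $1$. There are therefore at most $4/\theta^2$ updates and at most $K$ calls to `Sieve`.

With probability at least $1-\delta$, none of these calls misses a required vector. The last list is empty, so in that event the final $h$ satisfies the hypothesis of Lemma 5. Since $|g(x)|\ge1/2$ wherever $H(x)\ne f(x)$,
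$$\mathbf{Pr}[H\ne f]\ \le\ 2\,\mathbf E|g|\ \le\ (4s+2)\theta=\epsilon.$$

Each call has $\mu=\lambda^{2\log(1/\theta)}\theta^2=\theta^{c+2}$, so Theorem 3 gives the stated tolerance and number of queries. The hypothesis and every query function can be evaluated in time $\tilde O(n/\theta^2)$. As $c$ is a constant, all the resources are polynomial. $\square$

**Remark 7** *A decision tree with $s$ leaves is an $s$-term DNF. Theorem 6 therefore also gives the learnability of decision trees [BF02, Theorem 16], with the same tolerance $\Omega(\epsilon^4s^{-4})$ at $\rho=1/4$.*

## 4. Conclusions and Open Problems

The learnability of DNF from extended statistical queries follows from the induction in Lemma 2 together with Feldman's projection argument. There is no need to compute or estimate the total Fourier weight below a prefix. Two correlations for one random choice of signs are enough to choose the next bit.

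The induction is also valid for $\lambda=1$. The degree then plays no role, and the estimates can be obtained by averaging membership queries, so it gives another proof of the Goldreich–Levin theorem. The sampler does rely on the learner's freedom to choose its distributions. We do not know whether a similar single pass can replace the search in the passive random walk model of [BMOS05].

## References

[BF02] Nader Bshouty, Vitaly Feldman. On Using Extended Statistical Queries to Avoid Membership Queries. *Journal of Machine Learning Research*, 2, pp. 359–395, 2002.

[BGL22] Sergey Bravyi, David Gosset, Yinchen Liu. How to Simulate Quantum Measurement without Computing Marginals. *Physical Review Letters*, 128, 220503, 2022. arXiv:2112.08499.

[BJT04] Nader Bshouty, Jeffrey Jackson, Christino Tamon. More Efficient PAC-Learning of DNF with Membership Queries under the Uniform Distribution. *Journal of Computer and System Sciences*, 68(1), pp. 205–234, 2004.

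[BMOS05] Nader Bshouty, Elchanan Mossel, Ryan O'Donnell, Rocco Servedio. Learning DNF from Random Walks. *Journal of Computer and System Sciences*, 71(3), pp. 250–265, 2005.

[Fe07] Vitaly Feldman. Attribute-Efficient and Non-adaptive Learning of Parities and DNF Expressions. *Journal of Machine Learning Research*, 8, pp. 1431–1460, 2007.

[Fe12] Vitaly Feldman. Learning DNF Expressions from Fourier Spectrum. In *Proceedings of COLT*, 2012. arXiv:1203.0594.

[GL89] Oded Goldreich, Leonid Levin. A Hard-Core Predicate for All One-Way Functions. In *Proceedings of STOC*, pp. 25–32, 1989.

[Ja97] Jeffrey Jackson. An Efficient Membership-Query Algorithm for Learning DNF with Respect to the Uniform Distribution. *Journal of Computer and System Sciences*, 55(3), pp. 414–440, 1997.

[KM93] Eyal Kushilevitz, Yishay Mansour. Learning Decision Trees Using the Fourier Spectrum. *SIAM Journal on Computing*, 22(6), pp. 1331–1348, 1993.

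[KST09] Adam Kalai, Alex Samorodnitsky, Shang-Hua Teng. Learning and Smoothed Analysis. In *Proceedings of FOCS*, 2009.

[KT08] Adam Kalai, Shang-Hua Teng. Decision Trees Are PAC-Learnable from Most Product Distributions: A Smoothed Analysis. arXiv:0812.0933, 2008.
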